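# SHARP EIGENVALUE BOUNDS FOR HADAMARD PRODUCTS WITH RANDOM COVARIANCE MATRICES, WITH APPLICATIONS TO SYNAPTIC LIFETIMES IN BIENENSTOCK-COOPER-MUNRO NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far symmetric lateral connections, even when tuned to the input noise, can slow synaptic decay in a linearized, noise-averaged network of $N$ BCM neurons. With normalized learning rates, the decay rates are the eigenvalues of the Hadamard product of the noise covariance with a correlation matrix $G$ that describes the network. Let $X$ be a polynomial in a real Wigner matrix with finite fourth moment. We prove that, as $N\to\infty$, any fixed number of eigenvalues of $G\circ X$ satisfy $\sum_a\Gamma(\lambda_a)\le1$ for a convex function $\Gamma$, simultaneously for all $G$ of norm $o(N)$. For the Wigner matrix itself this reads $\sum_a\lambda_a^2\le4$. We construct networks that approach every allowed configuration. For the covariance ensemble of Bazzani, Castellani and Cooper we obtain the optimal $K$-th lifetime explicitly. At most one lifetime can diverge when $\|G\|=o(N)$, and a growing number of diverging lifetimes requires $\|G\|/N\to1$.

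## I. INTRODUCTION

Cortical cells lose their response to a deprived eye more slowly after retinal inactivation than after lid closure [1]. Inactivation also increases the correlations among thalamic cells [2]. The Bienenstock-Cooper-Munro (BCM) theory [3] connects these observations, because synapses that receive only noise decay at rates given by the eigenvalues of the noise covariance.

Bazzani, Castellani and Cooper [4] modeled this covariance as the square of a shifted Wigner matrix. Above a critical size of the fluctuations its eigenvalues accumulate at zero, so that a single neuron has many long-lived synaptic modes. They proposed that lateral connections could produce the same effect in a network. There the relevant matrix is the entrywise (Hadamard) product of the covariance with the response matrix of the network, and they assumed that this product has the same form as the covariance. We ask which spectra the product can actually have when the lateral connections are chosen as favorably as possible.

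The classical results are Schur's product theorem [5] and the majorization theorem of Bapat and Sunder [6]. They hold for every network, but above the transition they give no positive limiting lower bound on the $K$-th rate for any fixed $K$. More precise results concern independent random factors [7,8] or a deterministic factor [9,10], and so exclude connections adapted to the noise. The closest result we know that allows adaptation is due to Montanari and Sen [11]. They showed that the maximum of $N^{-1}\operatorname{tr}(GW)$ over correlation matrices $G$ tends to $2$ for a Gaussian Wigner matrix $W$. In our setting this concerns one mode.

In this paper we treat any fixed number of modes, for polynomials in a Wigner matrix with finite fourth moment. When the gain of the network is $o(N)$, each displaced eigenvalue has a cost, and the costs add up to at most one (Sec. III). The bound is attained, even on prescribed orthogonal patterns of signs (Sec. IV). When the gain is proportional to $N$, the same cost function gives the sharp bound for all but a bounded number of eigenvalues (Sec. V). Section VI gives explicit formulas for the ensemble of [4].

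## II. BCM NETWORK IN MONOCULAR DEPRIVATION

Consider $N$ neurons, each with one plastic input synapse. The lateral connections form a symmetric matrix $L$ with $I-L$ positive definite. Put $A=(I-L)^{-1}$. Linearizing the BCM rule and averaging over a noise of covariance $C$ gives [4]

$$\dot w^{(k)}=-\epsilon^{(k)}\sum_l A_{kl}C_{kl}\,w^{(l)} .$$

Under uncorrelated noise of unit variance, synapse $k$ decays at the rate $\epsilon^{(k)}A_{kk}$. Lowering these rates prolongs all lifetimes trivially, so we set them equal to one. After multiplying $w^{(k)}$ by $\sqrt{A_{kk}}$ we obtain

$$\dot w=-(G\circ C)\,w,\qquad G_{kl}=\frac{A_{kl}}{\sqrt{A_{kk}A_{ll}}}. \tag{1}$$

Thus $G$ is a correlation matrix: it is positive semidefinite with unit diagonal. We call its operator norm $\|G\|\in[1,N]$ the *gain*, and write $\mathcal G(\kappa)$ for the correlation matrices of gain at most $\kappa$.

If $L$ has zero diagonal, then $A_{kk}\ge1$ and the gain is at most $1/(1-\lambda_{\max}(L))$. A gain $o(N)$ therefore covers every such network whose distance from instability is much larger than $1/N$. At the other extreme, the all-ones matrix has gain $N$ and turns (1) into the equation of a single neuron with $N$ synapses.

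Every invertible correlation matrix comes from a network with zero diagonal, on taking $A_{kk}=(G^{-1})_{kk}$. The singular ones are limits of $(1-\delta)G+\delta I$. We may therefore optimize over $G$.

Schur's theorem [5] says that Hadamard products preserve positive semidefiniteness. For a symmetric matrix $Y$ and $D_v=\operatorname{diag}(v)$ we shall use

$$\|G\circ Y\|\le\|Y\|,\qquad v^T(G\circ Y)v=\operatorname{tr}(GD_vYD_v),\qquad \big((G\circ Y)v\big)_i=(YD_vG)_{ii}. \tag{2}$$

Throughout, $W$ is real symmetric, and the variables $\sqrt N\,W_{ij}$, $i\le j$, are i.i.d. with a fixed law of mean zero, variance one and finite fourth moment. The ensemble of [4] is

$$C=\big(\sqrt{C^0}+m_0\sqrt{1-q}\;W\big)^2,\qquad C^0=(1-q)I+q\mathbf 1\mathbf 1^T, \tag{3}$$

with fixed $m_0>0$ and $0\le q<1$. Its transition occurs at $m_0=1/2$.

We write $\lambda_k(Y)$ for the $k$-th smallest eigenvalue of $Y$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Constants $c$ never depend on $N$.

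## III. EIGENVALUE BOUNDS

Let $X=F(W)$, where $F$ is a nonconstant real polynomial. Let $\sigma$ be the semicircle law on $[-2,2]$, and put $\bar F=\int F\,d\sigma$ and $F_*=\max_{[-3,3]}|F|$. For $\lambda$ in the interior of $F([-2,2])$ define the cost

$$\Gamma(\lambda)=\inf\Big\{1-\Big(\int f\,d\sigma\Big)^2:\ \int f^2d\sigma=1,\ \int Ff^2d\sigma=\lambda\Big\}. \tag{4}$$

This function is convex, as one sees by testing with $(xf_1^2+(1-x)f_2^2)^{1/2}$ and using Minkowski's inequality. It takes values in $[0,1]$. It vanishes only at $\bar F$, since a function of small cost is close to a constant. We extend it by continuity to the endpoints and by $+\infty$ beyond them. Put

$$\ell(\alpha)=\min\{\lambda:\Gamma(\lambda)\le\alpha\},\qquad \Lambda(t)=\sup_\lambda\,[t\lambda-\Gamma(\lambda)].$$

Convex duality gives $\Gamma(\lambda)=\sup_t[t\lambda-\Lambda(t)]$. By (4), as operators on $L^2(\sigma)$,

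$$tF-\Lambda(t)\le 1-|1\rangle\langle1|. \tag{5}$$

For small $t$ one has $\Lambda(t)=tR(t)$, where $R$ is the $R$-transform of the law of $F$. This relates $\ell$ to free compressions [12,13], although we shall not use the relation. For $F(s)=s$ the cost is $\lambda^2/4$ on $[-2,2]$ (Sec. VI).

**Theorem 1.** *For every $K$ and $\varepsilon>0$ there is $\theta>0$ such that the following holds w.h.p. For all $G\in\mathcal G(\theta N)$ and all orthonormal $v_1,\dots,v_K$ there are numbers $\mu_a$ with*

$$|v_a^T(G\circ X)v_a-\mu_a|\le\varepsilon,\qquad \sum_{a=1}^K\Gamma(\mu_a)\le1. \tag{6}$$

*In particular, $\lambda_K(G\circ X)\ge\ell(1/K)-\varepsilon$.*

Both $G$ and the $v_a$ may depend on $W$. We first prove an inequality in a free model, and then transfer it to finite $N$ at the price of a bounded number of exceptional directions. A matrix of small gain puts little weight on those directions.

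### A. Preliminary reductions

Write $\sqrt N\,W_{ij}=\varphi(g_{ij})$ with independent standard Gaussians $g_{ij}$. Approximate $\varphi$ in $L^2$ by a bounded Lipschitz function of mean zero and variance one. The Bai-Yin theorem [14] states that a normalized Wigner matrix with entries of variance $\delta^2/N$ and finite fourth moment has norm tending to $2\delta$. The approximation therefore changes $W$ and $X$ by arbitrarily little in norm. By (2), the same holds for $G\circ X$, uniformly in $G$. In Secs. III–V we may thus assume that $\varphi$ is bounded and Lipschitz.

We also replace $X$ by $F(\tilde W)$, where $\tilde W$ is $W$ with its eigenvalues clipped to $[-3,3]$. The two matrices agree w.h.p. Any fixed polynomial in $\tilde W$ and bounded deterministic matrices is now bounded in norm. It is also $cN^{-1/2}$-Lipschitz as a map from $(g_{ij})$ to matrices with the Frobenius norm. We use Gaussian concentration [15]: a $c$-Lipschitz function differs from its mean, or from its median, by more than $x$ with probability at most $2e^{-x^2/2c^2}$.

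**Lemma 1.** *For every $\delta>0$ there is $\nu>0$ such that w.h.p. all principal submatrices with $|S|\le\nu N$ satisfy $\|X_{SS}-\bar FI\|\le\delta$.*

*Proof.* By permutation symmetry, $\mathbb EX=\beta I+\beta'\mathbf 1\mathbf 1^T$. Boundedness gives $|\beta'|\le c/N$, and the semicircle law gives $\beta\to\bar F$. Hence $|\mathbb E\,x^TXx-\bar F|\le c\nu+o(1)$ for unit vectors $x$ supported on $S$.

Take a $1/4$-net of the unit sphere on each set of size $\lfloor\nu N\rfloor$. The norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on such a net. The nets contain at most $(9e/\nu)^{\nu N}$ points in all. At each point a deviation of $\delta/4$ has probability at most $2e^{-c\delta^2N}$. A union bound concludes the proof for small $\nu$. ∎

### B. The free model

Let $\mathcal D$ be the algebra of $N\times N$ diagonal matrices with its normalized trace, and let $s$ be a standard semicircular element free from $\mathcal D$ [16]. Denote the trace of the free product by $\tau$. The free product acts by left multiplication on its space $\mathcal H=L^2(\tau)$. This space is the orthogonal sum of the constants and the spaces of reduced words, which are alternating products of centered functions of $s$ and centered elements of $\mathcal D$.

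Let $Q$ project onto the constants and the words that begin with a function of $s$. Take real $d,d'\in\mathcal D$, real functions $h,h'$ of $s$, vectors $\omega,\omega'\in\operatorname{Ran}Q$ and vectors $\eta,\eta'\in\operatorname{Ker}Q$. Freeness gives

$$Qd\omega=\tau(d)\omega,\qquad\langle d\omega,d'\omega'\rangle=\tau(dd')\langle\omega,\omega'\rangle,\qquad\langle h\eta,h'\eta'\rangle=\tau(hh')\langle\eta,\eta'\rangle. \tag{7}$$

The next lemma uses the decomposition of words by their first letter, a device from the norm estimates of Haagerup and Lehner [17,18].

**Lemma 2.** *For every real $t$ we have $tF(s)-\Lambda(t)\le Q$. If real $D_1,\dots,D_K\in\mathcal D$ have Gram matrix $(\tau(D_aD_b))\le I$, then $\sum_aD_aQD_a\le1$.*

*Proof.* We have $\mathcal H=L^2(\sigma)\otimes(\mathbb C\oplus\operatorname{Ker}Q)$, with $F(s)$ acting on the first factor. The right side of (5) becomes the projection onto the words that begin with a function of $s$, which is at most $Q$.

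We also have $\mathcal H=L^2(\mathcal D)\otimes\operatorname{Ran}Q$. In this factorization $D_aQD_a=|D_a\rangle\langle D_a|\otimes1$. The sum of these operators has the same norm as the Gram matrix. ∎

### C. Transfer to finite dimension

We need the following case of a theorem of Alt, Erdős, Krüger and Nemish [19, Theorem 4.7].

*Let $\sqrt N\,W$ have bounded entries, and let $\gamma,a_1,\dots,a_N$ be deterministic Hermitian matrices of fixed size and bounded norm. For each $\delta>0$, w.h.p. the spectrum of $\gamma\otimes W+\sum_ia_i\otimes e_ie_i^T$ lies within $\delta$ of that of $\gamma\otimes s+\sum_ia_i\otimes e_ie_i^T$. The probability estimate is uniform in the $a_i$.*

In [19] the second spectrum is described through the Dyson equation $-m_i^{-1}=z-a_i+\gamma\,(N^{-1}\sum_km_k)\,\gamma$. This is the equation for the operator-valued Stieltjes transform of the free operator [16].

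**Lemma 3.** *Fix a self-adjoint noncommutative polynomial $P$ with matrix coefficients, and numbers $R,\delta>0$. There is an integer $j$ such that the following holds w.h.p., simultaneously for all tuples $D$ of real diagonal matrices of norm at most $R$. Fewer than $j$ eigenvalues of $P(\tilde W,D)$ exceed $b(D)+\delta$, where $b(D)=\max\operatorname{spec}P(s,D)$.*

*Proof.* First let $D$ be deterministic. By Anderson's linearization [20, Sec. 2.6], $P-x$ is a Schur complement of a self-adjoint matrix $H(x)$ that is affine in the variables. The eliminated block has a polynomial inverse, and $H(x)$ is $1$-Lipschitz in $x$. Hence $H(x)$ is invertible exactly when $P-x$ is, and

$$\|H(x)^{-1}\|\le c\,\big(1+\|(P-x)^{-1}\|\big).$$

For $x\ge b(D)+\delta/4$, the free version of $H(x)$ therefore has a spectral gap of uniform size around zero. Only a bounded range of $x$ matters, since $P(\tilde W,D)$ is bounded. Apply the quoted theorem on a sufficiently fine finite grid in that range. It follows that w.h.p., uniformly in $D$,

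$$\lambda_{\max}\big(P(\tilde W,D)\big)\le b(D)+\delta/4.$$

Let $\Phi_D$ be the average of the $j$ largest eigenvalues of $P(\tilde W,D)$. Its median is at most $b(D)+\delta/4$ for large $N$. By the Hoffman-Wielandt inequality it is $c(jN)^{-1/2}$-Lipschitz in $(g_{ij})$. Thus

$$\mathbb P\big(\Phi_D>b(D)+\delta/2\big)\le2e^{-c'jN},$$

with $c'>0$ independent of $j$ and $D$.

Now round the entries of an arbitrary $D$ to a grid so fine that both $P(\tilde W,D)$ and $P(s,D)$ change by at most $\delta/4$ in norm. There are at most $e^{c''N}$ rounded tuples. Taking $j>c''/c'$ and a union bound proves the lemma. ∎

### D. Proof of Theorem 1

Since $G\circ I=I$, we may assume $\bar F=0$. Then $\Lambda\ge0$. Fix $t\in\mathbb R^K$ and $\delta>0$, and put $Y_a=t_aX-\Lambda(t_a)I$. By Lemma 1 we can choose $\nu>0$ such that $(1+1/\delta)\nu\le\delta$ and w.h.p. $(Y_a)_{SS}\le\delta I$ for all $a$ and all $|S|\le\nu N$.

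The vectors $v_a$ may have large entries, which we treat separately. Let

$$S=\Big\{i:\ N\sum_av_a(i)^2>K/\nu\Big\},$$

so that $|S|\le\nu N$. Let $1_S$ be the coordinate projection onto $S$, and put $D_a=\sqrt N\,D_{v_a}(I-1_S)$. These matrices have norm at most $\sqrt{K/\nu}$ and Gram matrix at most $I$.

For $x\in\mathbb R^N$ and $z=(z_1,\dots,z_K)\in(\mathbb R^N)^K$ consider the quadratic form

$$\mathcal Q(x,z)=\sum_a\big\langle D_ax+1_Sz_a,\ Y_a(D_ax+1_Sz_a)\big\rangle-(1+2\delta)|x|^2-2\delta|z|^2 .$$

Its matrix is a fixed polynomial in $\tilde W$, the $D_a$ and $1_S$. Lemma 2 gives $1_SQ1_S\le\nu$. The same lemma bounds the first sum, in the free model, by

$$\sum_a|Q(D_ax+1_Sz_a)|^2\le(1+\delta)|x|^2+(1+1/\delta)\nu|z|^2 .$$

The free version of $\mathcal Q$ is thus at most $-\delta(|x|^2+|z|^2)$. By Lemma 3, w.h.p. $\mathcal Q$ has fewer than $j$ positive eigenvalues, whatever the $v_a$ are.

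The choice of $\nu$ also gives $\mathcal Q(0,z)\le-\delta|z|^2$. Hence $\max_z\mathcal Q(x,z)=x^TMx$, where the Schur complement $M$ has norm at most $c$ and fewer than $j$ positive eigenvalues.

Substitute

$$x=N^{-1/2}G^{1/2}e_k,\qquad z_a=1_SD_{v_a}G^{1/2}e_k,$$

so that $D_ax+1_Sz_a=D_{v_a}G^{1/2}e_k$, and sum over $k$. Since $G$ has unit diagonal, the sum of $|x|^2$ is $1$ and the sum of $|z|^2$ is at most $K$. By (2),

$$\sum_a\big[t_a\,v_a^T(G\circ X)v_a-\Lambda(t_a)\big]\le1+2\delta(K+1)+\frac{\operatorname{tr}(GM)}N\le1+2\delta(K+1)+cj\theta. \tag{8}$$

The vector $(v_a^T(G\circ X)v_a)_a$ lies in the cube $[-F_*,F_*]^K$. Consider the points $\mu$ of this cube at sup-distance at least $\varepsilon$ from the set $\{\sum_a\Gamma(\mu_a)\le1\}$. Each satisfies $\sum_a[t_a\mu_a-\Lambda(t_a)]>1$ for some $t$. By compactness, finitely many $t$ suffice, with a common positive margin. Choosing first $\delta$ and then $\theta$ small, (8) excludes all these points. This proves (6).

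For the last assertion, take eigenvectors of the $K$ smallest eigenvalues and note that some $\mu_a$ has cost at most $1/K$. ∎

## IV. NETWORKS THAT ATTAIN THE BOUND

Consider deterministic orthonormal patterns $v_1,\dots,v_K$ that load every synapse equally, in the sense that

$$N\sum_a\alpha_a\,v_a(i)^2=1\qquad(i=1,\dots,N). \tag{9}$$

The weights $\alpha_a$ then sum to one. They may depend on $N$, but we assume that they converge to positive limits. Orthogonal patterns with entries $\pm N^{-1/2}$ satisfy (9) for any such weights. So do the normalized indicators of a partition into blocks of sizes $\alpha_aN$.

**Theorem 2.** *Assume (9), and let $\Gamma(\mu_a)\le\lim\alpha_a$ for each $a$. For every $\varepsilon>0$ there is a constant $\kappa$ such that w.h.p. some $G\in\mathcal G(\kappa)$ satisfies*

$$|(G\circ X)v_a-\mu_av_a|\le\varepsilon,\qquad|Gv_a|\le\varepsilon\qquad(a=1,\dots,K).$$

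The matrix $G\circ X$ is then within $O(\sqrt K\varepsilon)$ of a symmetric matrix with the exact eigenpairs $(\mu_a,v_a)$. Every $\mu$ with $\sum_a\Gamma(\mu_a)\le1$ admits suitable weights after an arbitrarily small move towards $(\bar F,\dots,\bar F)$. The region in (6) therefore cannot be reduced.

*Proof.* Put $D_a=\sqrt N\,D_{v_a}$. These matrices are bounded, and

$$\tau(D_aD_b)=\delta_{ab},\qquad\sum_a\alpha_aD_a^2=I.$$

Write $\|Y\|_2^2=N^{-1}\operatorname{tr}Y^TY$. Let $\mathcal E$ be the conditional expectation onto $\mathcal D$ in the free model.

*Step 1: choice of functions.* After moving $\mu_a$ slightly towards $\bar F$, we find a function $f\ge0$ admissible in (4) with cost less than $\lim\alpha_a$. Changing its sign on a suitable interval makes the cost equal to $\lim\alpha_a$. Now approximate its centered part by a polynomial. We obtain a real polynomial $p_a$ with $\int p_a\,d\sigma=0$ and $\int p_a^2\,d\sigma=1$ such that

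$$f_a=\sqrt{1-\alpha_a}+\sqrt{\alpha_a}\,p_a,\qquad\mu_a'=\int Ff_a^2\,d\sigma$$

satisfy $|\mu_a'-\mu_a|\le\varepsilon/3$ for large $N$.

*Step 2: construction in the free model.* We find a real polynomial $\xi$ in $s$ and the $D_a$, of bounded degree and with bounded coefficients, such that

$$\mathcal E(\xi\xi^*)=I,\qquad\|\mathcal E(F(s)D_a\xi\xi^*)-\mu_a'D_a\|_2\le\varepsilon/3. \tag{10}$$

For $K=1$ take $\xi=D_1f_1(s)$. For $K\ge2$ the $\alpha_a$ stay away from $1$. Let $U_n$ be the orthonormal polynomials of $\sigma$. Start from $\omega_a^1=\sqrt{\alpha_a}\,U_a(s)$ and define recursively

$$\xi^n=\sum_aD_a\omega_a^n,\qquad\eta_a^n=\frac{D_a\xi^n-\omega_a^n}{\sqrt{1-\alpha_a}},\qquad\omega_a^{n+1}=\sqrt{\alpha_a}\,p_a(s)\,\eta_a^n .$$

Suppose that $\omega_a^n\in\operatorname{Ran}Q$ and $\langle\omega_a^n,\omega_b^n\rangle=\alpha_a\delta_{ab}$, as is true for $n=1$. For real $d\in\mathcal D$, (7) and (9) give

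$$\langle d\xi^n,\xi^n\rangle=\tau(d),\qquad Qd\xi^n=\sum_b\tau(dD_b)\,\omega_b^n. \tag{11}$$

In particular $QD_a\xi^n=\omega_a^n$. The vectors $\eta_a^n$ therefore lie in $\operatorname{Ker}Q$, and by (11) they are orthonormal. The last identity in (7) carries the hypothesis to $n+1$.

The vectors $\omega_a^n$, $\eta_a^n$ and $d\xi^n$ are combinations of reduced words containing exactly $n$ functions of $s$. Different levels $n$ are thus orthogonal. Split a real polynomial $h$ into its mean and its centered part. Then (7) and (11) give

$$\langle d\xi^m,h(s)\eta_a^n\rangle=\tau(dD_a)\times\begin{cases}\sqrt{1-\alpha_a}\int h\,d\sigma,&m=n,\\[2pt]\sqrt{\alpha_a}\int p_ah\,d\sigma,&m=n+1,\\[2pt]0&\text{otherwise.}\end{cases} \tag{12}$$

Set $\xi=T^{-1/2}\sum_{n=1}^T\xi^n$. Then $\langle d\xi,\xi\rangle=\tau(d)$, which is the first part of (10). Moreover,

$$\sqrt T\,D_a\xi=\sum_{n=1}^{T-1}f_a(s)\eta_a^n+\big(\omega_a^1+\sqrt{1-\alpha_a}\,\eta_a^T\big),$$

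and the term in parentheses has norm one. Using (12) with $h=Ff_a$, and $|d\xi|=\|d\|_2$, we obtain

$$\big|\langle d\xi,F(s)D_a\xi\rangle-\mu_a'\tau(dD_a)\big|\le2F_*T^{-1/2}\|d\|_2 .$$

A large fixed $T$ gives the second part of (10).

*Step 3: return to matrices.* For every real polynomial $P$ in $s$ and the $D_a$ we have, in probability,

$$\|\operatorname{diag}P(\tilde W,D)-\mathcal EP(s,D)\|_2\to0. \tag{13}$$

Indeed, each diagonal entry has variance $O(1/N)$. The expectation $d$ of the difference is a bounded deterministic diagonal matrix, and

$$\|d\|_2^2=N^{-1}\mathbb E\operatorname{tr}\big(dP(\tilde W,D)\big)-\tau\big(dP(s,D)\big).$$

This tends to zero because a Wigner matrix is asymptotically free from bounded deterministic matrices with a limiting joint law [15, Theorem 5.4.5]. We apply that theorem along subsequences on which the joint law of $(D,d)$ converges.

Let $G_0$ be the value of $\xi\xi^*$ at $s=\tilde W$. It is positive semidefinite and has norm at most a constant $\kappa_0$. Let $\Pi$ project onto the orthogonal complement of the $v_a$, and put $G_1=\Pi G_0\Pi$. Then $\|G_1-G_0\|_2\to0$, and (10) and (13) give $\|\operatorname{diag}G_1-I\|_2\to0$. Define

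$$G=\Delta G_1\Delta+\Delta',\qquad\Delta_{ii}=\max\{1,(G_1)_{ii}\}^{-1/2},\qquad\Delta'_{ii}=\big(1-(G_1)_{ii}\big)_+,$$

with $\Delta$ and $\Delta'$ diagonal. Then $G\in\mathcal G(\kappa_0+1)$, and $\|\Delta-I\|_2$, $\|\Delta'\|_2$ and $\|G-G_0\|_2$ tend to zero. By (2), (10) and (13),

$$|(G\circ X)v_a-\mu_a'v_a|=\|\operatorname{diag}(XD_aG)-\mu_a'D_a\|_2\le\varepsilon/3+o(1).$$

Finally $G_1v_a=0$, so $|Gv_a|\le\|D_a\|\,(\kappa_0\|\Delta-I\|_2+\|\Delta'\|_2)\to0$. ∎

## V. GENERALIZATION TO A MACROSCOPIC GAIN

A gain proportional to $N$ can displace a positive fraction of the eigenvalues. The gain per neuron then takes the place of $1/K$.

**Theorem 3.** *For $0<\theta\le1$ and $\varepsilon>0$ there are constants $K$ and $c>0$ such that w.h.p.:*

*(a) for every $G\in\mathcal G(\theta N)$, at most $K$ eigenvalues of $G\circ X$ lie below $\ell(\theta)-\varepsilon$;*

*(b) if $G$ is the direct sum of an all-ones block of size $\lfloor\theta N\rfloor$ and an identity matrix, at least $cN$ eigenvalues lie below $\ell(\theta)+\varepsilon$.*

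*Proof.* (a) Assume again $\bar F=0$, so that $\Lambda\ge\Lambda(0)=0$ and $\ell(\alpha)\to0$ as $\alpha\to0$. Theorem 1 provides $K_1$ and $\theta_1>0$ such that w.h.p. $\lambda_{K_1}(G'\circ X)\ge-\varepsilon/4$ for all $G'\in\mathcal G(2\theta_1N)$.

Split $G=G_++G_-$ spectrally, where $G_+=N\sum_b\gamma_b\psi_b\psi_b^T$ contains the eigenvalues above $\theta_1N$. There are at most $1/\theta_1$ of them, and $\gamma_b\le\theta$. The matrix $G_-+\operatorname{diag}G_+$ belongs to $\mathcal G(2\theta_1N)$ for large $N$, and $\max_i|X_{ii}|\to0$ by Lemma 1. Hence

$$\lambda_{K_1}(G_-\circ X)\ge-\varepsilon/4-o(1). \tag{14}$$

Put $D_b=\sqrt N\,D_{\psi_b}$. These matrices are orthonormal in $L^2(\mathcal D)$, and

$$\sum_b\gamma_bD_b^2\le I,\qquad G_+\circ X=\sum_b\gamma_bD_bXD_b.$$

Let $\mu=\ell(\theta)-\varepsilon/3<0$. Since $\Gamma(\mu)>\theta$, there is $t<0$ with $t\mu>\theta+\Lambda(t)$. Convexity gives $\Lambda(t\gamma_b/\theta)\le(\gamma_b/\theta)\Lambda(t)$. By Lemma 2,

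$$\frac t\theta\sum_b\gamma_bD_bF(s)D_b\le1+\sum_b\Lambda(t\gamma_b/\theta)D_b^2\le1+\frac{\Lambda(t)}\theta<\frac{t\mu}\theta .$$

Thus $\sum_b\gamma_bD_bF(s)D_b\ge\mu$. Apply Lemma 3 to the negative of this polynomial, in $\lfloor1/\theta_1\rfloor$ variables equal to $\sqrt{\gamma_b}\,D_b$ or to zero. It gives $\lambda_j(G_+\circ X)\ge\mu-\varepsilon/4$, uniformly in $G$. Weyl's inequality and (14) prove (a) with $K=j+K_1$.

(b) Let $S$ be the block. Apply Theorem 2 to the normalized indicator of $S$ with $\mu_1=\ell(\theta)$. If $\theta<1$, add the normalized indicator of the complement with $\mu_2=\bar F$. We obtain $G'\in\mathcal G(\kappa)$ with

$$|S|^{-1}\operatorname{tr}(G'_{SS}X_{SS})\le\ell(\theta)+\varepsilon/2 .$$

If $X_{SS}$ has $n$ eigenvalues below $\ell(\theta)+\varepsilon$, the left side is at least $\ell(\theta)+\varepsilon-(2F_*+\varepsilon)\kappa n/|S|$. Hence $n\ge cN$. The matrix $X_{SS}$ is a direct summand of $G\circ X$. ∎

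## VI. LIFETIMES OF THE SYNAPTIC STRENGTHS

We first compute the cost. If $F+\zeta>0$ on $[-2,2]$, the Cauchy-Schwarz inequality gives

$$\Big(\int f\,d\sigma\Big)^2\le\int(F+\zeta)f^2d\sigma\int\frac{d\sigma}{F+\zeta}, \tag{15}$$

with equality for $f\propto1/(F+\zeta)$. This function, once normalized, is therefore optimal in (4). By (15), every smaller value of $\lambda$ has a strictly larger cost, so the function gives a point of the graph of $\ell$.

We use $sU_n=U_{n+1}+U_{n-1}$ and $\sum_nx^nU_n(s)=(1-xs+x^2)^{-1}$ for $|x|<1$. For $F(s)=s$, this generating function has $\lambda=2x$ and cost $x^2$. Together with symmetry this gives $\Gamma(\lambda)=\lambda^2/4$.

From now on $F(s)=(1+m_0s)^2$. Take $0<r<1$ such that $\rho=2r/[m_0(1+r)^2]<1$. The roots $x_\pm$ of $x^2+(1+r)\rho x+r$ lie in the open unit disc. Define $c_{-1}=0$, $c_0=1$ and $c_n=-(1+r)\rho\,c_{n-1}-rc_{n-2}$ for $n\geq1$. Then

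$$f=\sum_nc_nU_n=\frac{1-r}{\prod_\pm(1-x_\pm s+x_\pm^2)} .$$

The denominator is positive on $[-2,2]$ and has the form $(r/m_0^2)(F+\zeta)$, so $f$ is optimal. For $S_k=\sum_nc_nc_{n+k}$ the recursion gives

$$S_1=-\rho S_0,\qquad S_2=[(1+r)\rho^2-r]S_0,\qquad S_0^{-1}=(1-r^2)(1-\rho^2).$$

The integrals of $f$, $f^2$, $sf^2$ and $s^2f^2$ are $1$, $S_0$, $2S_1$ and $2S_0+2S_2-1$. Substitution yields

$$\boxed{\ \ell(\alpha)=(1-r)^2\Big[m_0^2+\frac{1-3r}{(1+r)^3}\Big],\qquad1-\alpha=(1-r^2)\Big[1-\frac{4r^2}{m_0^2(1+r)^4}\Big].\ } \tag{16}$$

Both factors in the second equation decrease with $r$, so each $\alpha\in(0,1)$ corresponds to exactly one admissible $r$. For these $\alpha$ we have $\ell(\alpha)=S_0^{-1}\int Ff^2d\sigma>0$. At the endpoint, $\ell(1)=(1-2m_0)_+^2$, which after multiplication by $1-q$ is the spectral edge found in [4].

**Theorem 4.** *Let $C$ be the ensemble (3). The following limits hold in probability.*

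*(i) If $K$ is fixed, $\kappa_N\to\infty$ and $\kappa_N=o(N)$, then*

$$\min_{G\in\mathcal G(\kappa_N)}\lambda_K(G\circ C)\to(1-q)\,\ell(1/K).$$

*(ii) If $\theta\in(0,1]$ is fixed, $K_N\to\infty$ and $K_N=o(N)$, then*

$$\min_{G\in\mathcal G(\theta N)}\lambda_{K_N}(G\circ C)\to(1-q)\,\ell(\theta).$$

*(iii) If $\kappa>1$ is fixed and $x$ is defined by $\sigma(F\le x)=1/\kappa$, then*

$$\min_{G\in\mathcal G(\kappa)}\lambda_1(G\circ C)\to(1-q)\,\kappa\int_{F\le x}F\,d\sigma .$$

*Proof.* Let $u=\mathbf 1/\sqrt N$. Then $\sqrt{C^0}=\sqrt{1-q}\,I+\beta uu^T$ with $0\le\beta\le\sqrt N$. Expanding (3) gives

$$C=(1-q)X-yy^T+zz^T,\qquad y=\sqrt{1-q}\,(I+m_0W)u,\qquad z=y+\beta u.$$

*Lower bounds.* We discard the positive semidefinite matrix $G\circ zz^T$. The variables $\sqrt N\,y_i$ have bounded fourth moments, and

$$\|G\circ yy^T\|^2\le\sum_{i,k}G_{ik}^2y_i^2y_k^2\le\sum_iy_i^4(G^2)_{ii}\le\|G\|\sum_iy_i^4 .$$

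This tends to zero in probability, uniformly over gains $o(N)$. Theorem 1 now gives the lower bound in (i).

For any gain, $G\circ yy^T$ is positive semidefinite with trace $|y|^2$, which is bounded w.h.p. Only boundedly many of its eigenvalues exceed $\varepsilon$, and Theorem 3(a) gives the lower bound in (ii).

For (iii), let $h$ be a polynomial that approximates $(x-F)_+$ uniformly from above on $[-3,3]$. By Schur's theorem, w.h.p.

$$G\circ X\ge xI-G\circ h(W)\ge xI-\kappa\operatorname{diag}h(W).$$

By Lemma 1 and the reduction preceding it, the diagonal entries of $h(W)$ converge uniformly to $\int h\,d\sigma$. It remains to note that $x-\kappa\int(x-F)_+d\sigma=\kappa\int_{F\le x}F\,d\sigma$.

*Upper bounds.* For $G\in\mathcal G(\kappa)$ and any vector $v$,

$$v^T(G\circ zz^T)v\le2\,v^TGv+2\kappa\,\|v\|_\infty^2|y|^2. \tag{17}$$

For (i), apply Theorem 2 to $K$ nearly equal blocks with $\mu_a=\ell(1/K)$. By (17), on the span of their indicators the Rayleigh quotient of $G\circ C$ is at most $(1-q)\ell(1/K)+3\sqrt K\varepsilon+o(1)$. The min-max principle gives the claim.

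For (ii), use the block matrix of Theorem 3(b). The matrix $C_{SS}$ is at most $(1-q)X_{SS}$ plus a matrix of rank one, so at most one of the $cN$ small eigenvalues is lost.

For (iii) we use a spectral construction of the kind in [11]. Choose a polynomial $h$ with $0\le h\le\kappa$ on $[-3,3]$ and $\int h\,d\sigma=1$, close in $L^1(\sigma)$ to $\kappa1_{F\le x}$. With $\Pi=I-uu^T$, set

$$G=(1-\varepsilon)\,\Pi h(W)\Pi+\Delta,$$

where the diagonal matrix $\Delta$ makes the diagonal of $G$ equal to one. The projections change the diagonal entries of $h(W)$ by $O(N^{-1/2})$, so Lemma 1 gives $\|\Delta-\varepsilon I\|\to0$. Hence $G\in\mathcal G(\kappa)$ w.h.p., $u^TGu\to\varepsilon$, and

$$u^T(G\circ X)u=N^{-1}\operatorname{tr}(GX)\to(1-\varepsilon)\int hF\,d\sigma+\varepsilon\bar F.$$

Inequality (17) completes the proof. ∎

Above the transition $\ell(1)=0$, whereas $\ell(1/2)>0$ for every $m_0$. A network of gain $o(N)$ can therefore make one lifetime diverge, but never two. For $m_0=1$ and $q=0$ an uncoupled synapse decays at the rate $2$. By (16), the smallest attainable $K$-th rates are about $0.13$, $0.29$, $0.42$ and $0.85$ for $K=2,3,4,10$.

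Even the one exceptional mode needs a large gain. For $m_0>1/2$, expanding the integral in (iii) around $s=-1/m_0$ shows that its optimal lifetime is asymptotic to

$$\frac{3(4m_0^2-1)}{(1-q)\pi^2m_0^4}\,\kappa^2\qquad(\kappa\to\infty).$$

## VII. CONCLUSIONS

For polynomials in a Wigner matrix, we have found the exact limiting range of any fixed number of eigenvalues of $G\circ X$ over all correlation matrices of gain $o(N)$. In the linearized BCM network with the noise (3), this gives the optimal value of the $K$-th longest lifetime for each fixed $K$. The accumulation of decay rates at zero, found in [4] for a single neuron, can occur in such a network only if $\|G\|/N\to1$. The response must then be dominated by one collective mode, so that the network effectively acts as a single neuron.

We have not determined the optimum when both $K$ and $\|G\|/N$ stay fixed and positive, nor the rates of convergence in $N$. The optimal connections constructed here depend on the noise covariance, and it remains open whether a local plasticity rule can learn them.
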